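\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}

\title{Reducing the dimensionality of data under any\\ rotation-invariant Hilbertian distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised dimension reduction can be posed as the search for a distribution on a $k$-dimensional subspace that is closest to the data. For the Maximum Mean Discrepancy (MMD), an approximation ratio for this problem was known only for polynomial kernels, and it grows with the degree. We give one algorithm for every continuous Hilbertian distance that is defined in all dimensions and is invariant under rotations. This covers the MMD with Gaussian, Laplace, Mat\'ern, Poisson and dot-product kernels, the energy distance and the sliced Wasserstein distance.

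The algorithm uses polynomially many distances between the data and rotated copies of the data. It returns a $k$-dimensional subspace that is optimal within a factor $1+\sqrt{2k+4}$, and a subspace of dimension $O(k/\varepsilon^2)$ that contains a $(1+\varepsilon)$-optimal $k$-dimensional one. Both guarantees hold up to an additive error $\delta$, and the number of operations is polynomial in $\log(1/\delta)$. The factors do not depend on the ambient dimension, the kernel or its bandwidth, and they hold for every model class closed under rotations. We deduce approximation schemes for MMD-PCA and for agnostic learning of intersections of halfspaces with queries. We also show that a constant factor is NP-hard under randomized reductions when $k$ is unbounded, and that the Hilbertian assumption cannot be dropped.
\end{abstract}

\section{Introduction}
Most methods of \emph{linear dimension reduction} (LDR) optimize a function of a $k$-dimensional subspace of $\R^n$~\cite{CG}. Takhanov~\cite{Tak} proposed to optimize over a richer object, a subspace together with a distribution on it. Given an empirical distribution $\mu$ and a distance $D$, his unsupervised dimension reduction (UDR) problem is
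\begin{equation}\label{task}
\OPT=\inf_{\nu\in\mathcal{P}_k}D(\mu,\nu),
\end{equation}
where $\mathcal{P}_k$ is the set of probability measures supported in $k$-dimensional linear subspaces. When $D$ is an MMD, the task is called MMD-PCA. The Fourier transform turns it into a problem of sufficient dimension reduction (SDR), where a function is approximated by a function of $k$ linear forms.

The task~\eqref{task} is non-convex and infinite-dimensional, and the general method of~\cite{Tak}, the alternating scheme, is a local search. For polynomial kernels of degree $l$, the same paper shows that the principal components of a matrix $XGX^T$ give a $\sqrt l$-approximation. Here $X$ is the data matrix and $G$ is a Gram matrix. With a Gaussian $G$ the ratio of that method is unbounded already in the plane (Example~\ref{fail}). To our knowledge, no efficient algorithm with a ratio bounded in terms of $k$ was known for the Gaussian, Laplace or energy kernels.

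We give such an algorithm for a whole class of distances. We call $D$ admissible if it embeds in a Hilbert space, is defined in every dimension, and is invariant and continuous under rotations.

\textbf{The main result.} For every admissible $D$ we compute subspaces $V_1$ and $V_2$ with $\dim V_1=k$ and $\dim V_2\le 66k/\varepsilon^2$. Every $\nu\in\mathcal{P}_k$ has rotated copies $\nu_1$ in $V_1$ and $\nu_2$ in $V_2$ such that
\[
D(\mu,\nu_1)\le(1+\sqrt{2k+4})\,D(\mu,\nu),\qquad D(\mu,\nu_2)\le(1+\varepsilon)\,D(\mu,\nu),
\]
up to an additive error whose logarithm enters the operation count (Theorem~\ref{main}). A competitor is only rotated, so every constraint on its shape is preserved: positivity, the number of atoms, or membership in a parametric family closed under rotations. The algorithm never optimizes over distributions and does not need to know the model class.

\textbf{From rotations to contractions.} A Gaussian MMD can increase when both distributions are projected to a subspace. However, a theorem of Kirillov and Olshanski implies that invariance under rotations in all dimensions makes the semigroup of linear contractions act on the Hilbert space in which $D$ embeds. This action does not in general send distributions to distributions. We use it for the analysis, and return to distributions by replacing a contraction with an isometry.

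\textbf{The whitening scheme.} The action defines a monotone function $F(T)$ of a matrix $0\preceq T\preceq I$, which can be read off from distances between rotated copies of $\mu$. For the Gaussian MMD its gradient $M(T)$ at $T=I$ is proportional to the matrix $XGX^T$ above. We start near $I$ and decrease $T$ in the direction $M(T)^{-1}$ until its rank is small. Along this path the data lose energy equally in all remaining directions, while a competitor can lose energy in only $k$ of them. Hence the discarded part of the data is almost orthogonal to all competitors at once.

\textbf{The structure of the paper.} Section~\ref{prel} fixes notation. Section~\ref{classes} defines admissible distances, and Section~\ref{examples} gives examples from UDR and SDR. Section~\ref{reduction} studies $F$, and Section~\ref{scheme} analyzes the whitening scheme. Section~\ref{approx} contains the main theorem and its applications. Section~\ref{lower} states two lower bounds. These bounds and the operation count are proved in the appendix.

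\subsection{Related work}
The $\sqrt l$ bound of~\cite{Tak} is an analogue of the bound for the higher-order SVD~\cite{DDV}, whose dependence on the order is tight~\cite{FG}. Non-polynomial kernels involve tensors of all orders, so this argument gives no ratio for them.

Several of our ideas have predecessors. For constant $M(T)$, the whitening scheme is the singular value shrinkage of Frequent Directions~\cite{Lib,GLPW}. Its accounting is that of the local ratio method~\cite{BE}. Hardt and Moitra~\cite{HM} use isotropy to limit the share of the data that one subspace can hold. For sums of powers of Euclidean distances, cost-preserving reductions to $\mathrm{poly}(k/\varepsilon)$ dimensions are due to Feldman, Schmidt and Sohler~\cite{FSS} and to Sohler and Woodruff~\cite{SW}. The latter store the discarded length of each point in an extra coordinate, and our construction of $V_2$ resembles that device. Their objectives are sums over points, whereas in an MMD the contributions of different points can cancel. The representation theory comes from~\cite{Kir,Ols}; see~\cite{Neeb} for an exposition.

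In SDR, the active subspace minimizes an upper bound on the error~\cite{ZCPM}, and it can be a poor solution of the approximation problem itself~\cite{CEHW}. For a Gaussian design with query access, algorithms with additive error $\delta$ were given in~\cite{DMN,DKKTZ}. Their running time is exponential in a power of $1/\delta$. Our Corollary~\ref{sdr} allows an extra factor $1+\varepsilon$ in the error and has polynomial dependence on $1/\delta$.

\section{Preliminaries and notations}\label{prel}
We write $\R^\infty=\bigcup_m\R^m$ and $\cO(\infty)=\bigcup_m\cO(m)$, where $\cO(m)$ is the orthogonal group. All its elements are called rotations. The completion of $\R^\infty$ is $\ell_2$, and $P_L$ is the orthogonal projection onto $L$. Norms of vectors are denoted by $|\cdot|$, the operator norm by $\|\cdot\|$, and the Hilbert--Schmidt norm by $\|\cdot\|_F$. The pseudoinverse of $A$ is $A^+$, and $\preceq$ is the positive semidefinite order.

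A \emph{tensor space} is a real Hilbert space
\[
\cT=\bigoplus_{d\ge0}\ell_2^{\otimes d}\otimes\mathcal{E}_d,
\]
where the $\mathcal{E}_d$ are arbitrary Hilbert spaces. A contraction $T$ acts on it by $\Gamma(T)=\bigoplus_d T^{\otimes d}\otimes I$. We have $\Gamma(ST)=\Gamma(S)\Gamma(T)$ and
\begin{equation}\label{mono}
0\preceq S\preceq T\preceq I\quad\Longrightarrow\quad 0\preceq\Gamma(S)\preceq\Gamma(T)\preceq I.
\end{equation}
The operator $\Gamma(P_L)$ is an orthogonal projection, and we denote its range by $\cT(L)$. For $\chi\in\cT(L)$, the vector $\Gamma(T)\chi$ depends only on the restriction of $T$ to $L$.

For a symmetric $n\times n$ matrix $T$ with $\|T\|\le1$ we put
\[
R_T=\begin{bmatrix}T&-\sqrt{I-T^2}\\ \sqrt{I-T^2}&T\end{bmatrix}\in\cO(2n).
\]
Running times count operations on real numbers, with spectral decompositions at polynomial cost.

\section{Admissible distances}\label{classes}
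To treat distributions and regression functions together, let $\cX$ be any set on which $\cO(\infty)$ acts. We say that $\nu\in\cX$ is \emph{supported in} a subspace $L$ if $U\nu=\nu$ for every rotation $U$ that fixes $L$ pointwise.

\begin{definition}\label{adm}
A pseudometric $D$ on $\cX$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item Every element of $\cX$ is supported in a finite-dimensional subspace of $\R^\infty$, and some element $o$ is supported in $\{0\}$.
\item $D(U\mu,U\nu)=D(\mu,\nu)$, and $U\mapsto D(\nu,U\nu)$ is continuous on each $\cO(m)$.
\item There is a map $\Phi$ from $\cX$ to a Hilbert space with $D(\mu,\nu)=|\Phi(\mu)-\Phi(\nu)|$.
\end{enumerate}
\end{definition}

The map $\Phi$ need not be linear or known. Its structure is determined by the following classical result.

\begin{theorem}[Kirillov, Olshanski~\cite{Kir,Ols,Neeb}]\label{KO}
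Let $\pi$ be a unitary representation of $\cO(\infty)$ that is strongly continuous on each $\cO(m)$. Suppose that the vectors fixed by the pointwise stabilizer of some $\R^m$ are dense. Then $\pi$ is a direct sum of subrepresentations of the complexified tensor powers $\ell_2^{\otimes d}$, $d\ge0$.
\end{theorem}

\begin{lemma}\label{model}
If $D$ is admissible, then $\Phi$ can be chosen with values in a tensor space so that $\Phi(o)=0$, $\Phi(U\nu)=\Gamma(U)\Phi(\nu)$, and $\Phi(\nu)\in\cT(L)$ whenever $\nu$ is supported in a finite-dimensional $L$.
\end{lemma}
\begin{proof}
Translate $\Phi$ so that $\Phi(o)=0$, and pass to the closed span of its image. Inner products of the vectors $\Phi(\nu)$ are determined by distances, so they are invariant. Hence $\pi(U)\Phi(\nu)=\Phi(U\nu)$ defines an orthogonal representation. By conditions 1 and 2, its complexification satisfies the assumptions of Theorem~\ref{KO}. Regarding the complex multiplicity spaces as real spaces $\mathcal{E}_d$, we obtain an equivariant isometric embedding in a tensor space.

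Let $\chi=\Phi(\nu)$ with $\nu$ supported in $L$. Take $\R^m\supseteq L$ and $\xi\in\cT(\R^m)$ orthogonal to $\cT(L)$. Choose rotations $U_1,U_2,\dots$ that fix $L$ pointwise and move $\R^m\cap L^\perp$ to mutually orthogonal subspaces. The vectors $\Gamma(U_j)\xi$ are mutually orthogonal, have equal norms, and all have inner product $\langle\xi,\chi\rangle$ with $\chi$. By Bessel's inequality this number is zero. Such $\xi$ are dense in $\cT(L)^\perp$, so $\chi\in\cT(L)$.
\end{proof}

The algorithm needs a scale below which rotations can be ignored.

\begin{definition}
Let $0<\tau\le1/2$. An element $\nu$ supported in $\R^n$ is \emph{$(\tau,\delta)$-regular} if $D(\nu,R_{(1-\tau)I}\,\nu)\le\delta$.
\end{definition}

The rotation $R_{(1-\tau)I}$ moves a point $x$ by the distance $\sqrt{2\tau}\,|x|$. By continuity, for each $\delta>0$ every such element is regular for some $\tau$.

\section{Examples of LDR formulations}\label{examples}
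\textbf{Maximum mean discrepancy PCA.} Let $K$ be a positive semidefinite kernel on $\R^\infty$, continuous on each $\R^m\times\R^m$, with $K(Ux,Uy)=K(x,y)$. We call such a kernel \emph{invariant}. Let $\cX$ consist of the probability measures with finite-dimensional support for which $\sqrt{K(x,x)}$ is integrable, and let $o$ be the point mass at $0$. The map $\Phi(\nu)=\int K(x,\cdot)\,d\nu(x)$ into the reproducing kernel Hilbert space defines the MMD~\cite{Gre}. This distance is admissible; continuity follows by dominated convergence.

The Gaussian, Laplace and Mat\'ern kernels are invariant, and so is $(1+a|x-y|^2)^{-\beta}$ for $a,\beta>0$. Further examples are polynomials in $x\cdot y$ with nonnegative coefficients, the energy kernel $|x|+|y|-|x-y|$, and sums and products of all these. This list includes every kernel used for MMD-PCA in~\cite{Tak}.

\begin{example}[The Gaussian kernel]\label{gauss}
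Let $K(x,y)=e^{-|x-y|^2/2h^2}$, and let $\mu$ be uniform on $x_1,\dots,x_N$. Fix $L\ne\{0\}$ and put $Q=I-P_L$. For $y\in L$ we have $K(x,y)=e^{-|Qx|^2/2h^2}K(P_Lx,y)$. So the projection of $\Phi(\mu)$ onto the closed span of $\{K(y,\cdot):y\in L\}$ is the embedding of the measure with masses $e^{-|Qx_i|^2/2h^2}/N$ at the points $P_Lx_i$. The missing mass can be spread over a large ball in $L$ at an arbitrarily small cost. Therefore
\begin{equation}\label{closed}
\inf_{\nu\text{ on }L}D(\mu,\nu)^2=\frac1{N^2}\sum_{i,j}K(x_i,x_j)\bigl(1-e^{-x_i^TQx_j/h^2}\bigr).
\end{equation}
\end{example}

\begin{example}[The spectral algorithm has no bounded ratio]\label{fail}
For $K(x,y)=(x\cdot y)e^{-|x-y|^2/2}$, the approximate algorithm of~\cite{Tak} uses the top eigenvectors of $\iint xy^Te^{-|x-y|^2/2}\,d\mu(x)\,d\mu(y)$. Let $n=2$ and $k=1$, and let $a,b$ be unit vectors at an angle $\pi/4$. Let $\mu$ have masses $1-p$ at $ta$ and $p$ at $tb$. As $t\to\infty$, the chosen line tends to the top eigenspace of $(1-p)^2aa^T+p^2bb^T$, which contains neither $a$ nor $b$. The factorization in Example~\ref{gauss} holds for this kernel too. It shows that every measure on the chosen line is at distance at least $(1-p-o(1))t$ from $\mu$. Moving the mass $p$ to the origin gives $\OPT\le pt$. So the ratio is unbounded as $p\to0$.
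\end{example}

\textbf{Sliced Wasserstein PCA.} For measures with finite second moments put $D(\mu,\nu)^2=\E_g W_2^2(\mu^g,\nu^g)$. Here $g$ is a standard Gaussian vector and $\mu^g$ is the image of $\mu$ under $x\mapsto g\cdot x$. On $\R^n$ this is $n$ times the usual squared sliced Wasserstein distance. Quantile functions give a nonlinear isometric embedding in $L_2$~\cite{KZR}, and $D\le W_2$. Hence $D$ is admissible.

\textbf{Sufficient dimension reduction.} Let the input be $X=sG$, where $G$ is a standard Gaussian sequence and $s>0$ is an independent random scale. This includes the multivariate Student and Cauchy laws. Let $\cX$ consist of the bounded measurable functions of finitely many coordinates, with $(Uf)(x)=f(U^Tx)$ and $o=0$. A function $g(w_1\cdot x,\dots,w_k\cdot x)$ is supported in the span of the $w_i$. For $0<p\le2$ put
\[
D(f,f')^2=\E|f(X)-f'(X)|^p.
\]
The metric $|a-b|^{p/2}$ on $\R$ is Hilbertian~\cite{Sch}, and rotations act continuously on $L_2$, so $D$ is admissible. For $\{0,1\}$-valued functions, $D^2$ is the classification error.

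\section{Reduction of the problem to contractions}\label{reduction}
From now on $D$ is admissible, $\Phi$ is as in Lemma~\ref{model}, and $\mu$ is supported in $\R^n$. Put $\psi=\Phi(\mu)$ and let $\Delta\ge D(\mu,o)=|\psi|$. For a symmetric $n\times n$ contraction $T$ define
\[
F(T)=\langle\psi,\Gamma(T)\psi\rangle .
\]
The compression of $R_T$ to $\R^n$ is $T$, and $\psi\in\cT(\R^n)$. Hence
\begin{equation}\label{oracle}
D(\mu,R_T\mu)^2=2|\psi|^2-2F(T).
\end{equation}
Thus $F$ is observable up to an additive constant. For $\|T\|<1$ we denote its gradient, a symmetric matrix, by $M(T)$.

Let $0\preceq T\preceq(1-\tau)I$ and $\chi=(\chi_d)_{d\ge0}\in\cT(\R^n)$. Write $\iota^j_u\chi_d$ for the contraction of the $j$th index of $\chi_d$ with a vector $u$. Define a linear operator on $\R^n$ by
\[
S_\chi(T)\,u=\Bigl((T^{1/2})^{\otimes(d-1)}\,\iota_u^j\chi_d\Bigr)_{d\ge1,\ 1\le j\le d},
\]
with values in the orthogonal sum over all pairs $(d,j)$. It plays the role of the operator $S_f$ in~\cite{Tak}.

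\begin{lemma}\label{grad}
Let $0\preceq T\preceq(1-\tau)I$, $B\succeq0$ and $\chi,\xi\in\cT(\R^n)$.
\begin{enumerate}
\item $\frac{d}{dt}\big|_{t=0}\langle\xi,\Gamma(T+tB)\chi\rangle=\langle S_\xi(T)B^{1/2},S_\chi(T)B^{1/2}\rangle_F$. In particular, $M(T)=S_\psi(T)^*S_\psi(T)$.
\item If $\chi\in\cT(L)$, then $\rank S_\chi(T)\le\dim L$.
\item If $0\preceq T'\preceq T$, then $0\preceq M(T')\preceq M(T)\preceq\Delta^2\tau^{-1}I$.
\item On symmetric matrices of norm at most $1-\tau$, the map $M$ is Lipschitz in the operator norm with constant $2\Delta^2\tau^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Binomial probabilities are at most one, so
\begin{equation}\label{binom}
d(1-\tau)^{d-1}\le\tau^{-1},\qquad d(d-1)(1-\tau)^{d-2}\le2\tau^{-2}.
\end{equation}
Therefore the series $\sum_d\langle\xi_d,T^{\otimes d}\chi_d\rangle$ can be differentiated twice term by term. Its derivative in the direction $uu^T$ is
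\begin{equation}\label{deriv}
\sum_{d\ge1}\sum_{j=1}^d\langle\iota^j_u\xi_d,\;T^{\otimes(d-1)}\iota^j_u\chi_d\rangle=\langle S_\xi(T)u,S_\chi(T)u\rangle .
\end{equation}
Summing over the columns $u$ of $B^{1/2}$ gives part 1. If $\chi\in\cT(L)$ and $u\perp L$, then every $\iota_u^j\chi_d$ vanishes, which gives part 2. For $\xi=\chi=\psi$, the left side of~\eqref{deriv} equals $u^TM(T)u$, whether or not $T$ is positive semidefinite. Parts 3 and 4 now follow from~\eqref{mono} and~\eqref{binom}.
\end{proof}

\section{The whitening scheme}\label{scheme}
The parameters are a target rank $r$, a tolerance $0<\eta\le1/8$, a scale $0<\tau\le1/2$ and an accuracy $0<\delta\le\Delta$. Put
\[
M_\delta(T)=M(T)+\frac{\delta^2}{n}I .
\]
Algorithm~\ref{alg} may use any symmetric estimates $\widehat M(T)$ that satisfy
\begin{equation}\label{est}
e^{-\eta}M_\delta(T)\preceq\widehat M(T)\preceq e^{\eta}M_\delta(T).
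\end{equation}

\begin{algorithm}[ht]
\caption{The whitening scheme}\label{alg}
\begin{algorithmic}
\State $T\gets(1-\tau)I_n$
\While{$\rank T>r$}
\State $P\gets$ the projection onto $\Range T$, \quad $B\gets(P\widehat M(T)P)^+$
\State $t_*\gets\max\{t:T-tB\succeq0\}$
\State Let $\widehat\rho(t)$ be the least eigenvalue of $B^{1/2}\widehat M(T-tB)B^{1/2}$ on $\Range P$
\If{$\widehat\rho(t_*)\ge e^{-6\eta}$}
\State $t\gets t_*$
\Else
\State Find by bisection $t\in(0,t_*)$ with $e^{-6\eta}\le\widehat\rho(t)\le e^{-3\eta}$
\EndIf
\State $T\gets T-tB$
\EndWhile
\State \textbf{Output:} $T$
\end{algorithmic}
\end{algorithm}

In the setting of Example~\ref{gauss} the gradient is explicit:
\[
M(T)=\frac{1}{N^2h^2}XG_TX^T,\qquad (G_T)_{ij}=\exp\Bigl(-\frac{|x_i|^2+|x_j|^2-2x_i^TTx_j}{2h^2}\Bigr).
\]
In general it is obtained from~\eqref{oracle} by finite differences.

\begin{lemma}\label{time}
Algorithm~\ref{alg} stops after at most $n+\frac n\eta\log\bigl(1+\frac{n\Delta^2}{\tau\delta^2}\bigr)$ iterations. It can be implemented with $\mathrm{poly}(n,1/\eta,\log\frac{\Delta}{\tau\delta})$ operations and evaluations of $D(\mu,R_T\mu)^2$. Each evaluation is needed only to additive accuracy $\Delta^2(\frac{\eta\tau\delta}{n\Delta})^{O(1)}$.
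\end{lemma}

The proof is in Appendix~\ref{apptime}. For the output $T$, define the positive semidefinite form
\[
\langle\xi,\chi\rangle_T=\langle\xi,(I-\Gamma(T))\chi\rangle,\qquad |\chi|_T^2=\langle\chi,\chi\rangle_T .
\]
It measures what the scheme has discarded. The next theorem bounds this part, and its correlation with a competitor, in terms of the competitor's own error.

\begin{theorem}\label{orth}
Suppose that $\theta=\bigl(e^{8\eta}k/(r+1)\bigr)^{1/2}<1$. Let $\nu$ be supported in a $k$-dimensional subspace of $\R^n$, and suppose that $\mu$ or $\nu$ is $(\tau,\delta)$-regular. Put $\chi=\Phi(\nu)$ and
\[
b=\frac{D(\mu,\nu)+2\delta}{\sqrt{1-\theta^2}}.
\]
Then
\[
|\psi|_T\le b,\qquad|\chi|_T\le b,\qquad|\langle\psi,\chi\rangle_T|\le\theta b^2+\delta b .
\]
\end{theorem}
\begin{proof}
Enlarge $\mathcal{E}_1$ by new orthonormal vectors $f_1,\dots,f_n$, and put
\[
\tilde\psi=\psi+\frac{\delta}{\sqrt n}\sum_{i=1}^ne_i\otimes f_i ,
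\]
where $e_1,\dots,e_n$ is the standard basis. Then $S_{\tilde\psi}^*S_{\tilde\psi}=M_\delta$. Also $|\psi|_T\le|\tilde\psi|_T$ and $\langle\psi,\chi\rangle_T=\langle\tilde\psi,\chi\rangle_T$, so it suffices to prove the bounds for $\tilde\psi$. The vector $w=\tilde\psi-\chi$ satisfies $|w|\le D(\mu,\nu)+\delta$.

Split the form as $\langle\cdot,\cdot\rangle_T=\langle\cdot,\cdot\rangle_0+\langle\cdot,\cdot\rangle_1$. The two summands are given by the operators $I-\Gamma((1-\tau)I)$ and $\Gamma((1-\tau)I)-\Gamma(T)$, which are positive semidefinite by~\eqref{mono}.

Consider an iteration that starts at $T'$ and ends at $T'-tB$. We have $B^{1/2}\widehat M(T')B^{1/2}=P$ and $\widehat\rho(t)\ge e^{-6\eta}$. By~\eqref{est} and the monotonicity of $M$, for all $0\le s\le t$,
\[
e^{-7\eta}P\preceq B^{1/2}M_\delta(T'-sB)B^{1/2}\preceq e^{\eta}P .
\]
Put $A_s=S_{\tilde\psi}(T'-sB)B^{1/2}$ and $C_s=S_\chi(T'-sB)B^{1/2}$. Since $\rank P\ge r+1$, we get $\|A_s\|^2\le e^\eta$ and $\|A_s\|_F^2\ge e^{-7\eta}(r+1)$. By Lemma~\ref{grad}, $\rank C_s\le k$. Consequently
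\[
|\langle A_s,C_s\rangle_F|\le\sqrt k\,\|A_s\|\,\|C_s\|_F\le\theta\,\|A_s\|_F\|C_s\|_F .
\]
Integrate over $s$ and sum over the iterations. By part 1 of Lemma~\ref{grad}, the totals of $\langle A_s,C_s\rangle_F$, $\|A_s\|_F^2$ and $\|C_s\|_F^2$ are $\langle\tilde\psi,\chi\rangle_1$, $|\tilde\psi|_1^2$ and $|\chi|_1^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{angle}
|\langle\tilde\psi,\chi\rangle_1|\le\theta\,|\tilde\psi|_1|\chi|_1 .
\end{equation}
Since $x^2+y^2-2\theta xy\ge(1-\theta^2)\max(x^2,y^2)$, it follows that
\[
\max(|\tilde\psi|_1,|\chi|_1)\le\frac{|w|_1}{\sqrt{1-\theta^2}} .
\]

It remains to treat the first form. If $\nu$ is regular, then $|\chi|_0^2\le\delta^2/2$ by the identity~\eqref{oracle} for $\nu$. If $\mu$ is regular, then $|\tilde\psi|_0^2\le\delta^2/2+\tau\delta^2\le\delta^2$. In either case the smaller of $|\tilde\psi|_0$ and $|\chi|_0$ is at most $\delta$, and the larger is at most $\delta+|w|_0$. Hence, for $\xi\in\{\tilde\psi,\chi\}$,
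\[
|\xi|_T\le\delta+\Bigl(|w|_0^2+\frac{|w|_1^2}{1-\theta^2}\Bigr)^{1/2}\le\delta+\frac{|w|}{\sqrt{1-\theta^2}}\le b .
\]
Finally, $|\langle\tilde\psi,\chi\rangle_0|\le\delta b$, and $|\langle\tilde\psi,\chi\rangle_1|\le\theta b^2$ by~\eqref{angle}.
\end{proof}

\section{Approximate algorithms for UDR and SDR}\label{approx}
\subsection{The main theorem}
The vector $\Gamma(T)\chi$ is usually not the image of an element of $\cX$. We now replace $T$ by an isometry, in two ways.

\begin{theorem}\label{main}
Let $D$ be admissible, and let $\mu$ be supported in $\R^n$ with $D(\mu,o)\le\Delta$. Let $1\le k<n$, $0<\varepsilon\le1$, $0<\tau\le1/2$ and $0<\delta\le\Delta$. There is a deterministic algorithm that computes subspaces $V_1,V_2\subseteq\R^n$ with
\[
\dim V_1=k,\qquad\dim V_2\le66k/\varepsilon^2
\]
and the following property. Let $\nu$ be supported in a $k$-dimensional subspace $L\subseteq\R^n$, and suppose that $\mu$ or $\nu$ is $(\tau,\delta)$-regular. Then there are $U_1,U_2\in\cO(n)$ with $U_1L=V_1$ and $U_2L\subseteq V_2$ such that
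\begin{align}
D(\mu,U_1\nu)&\le(1+\sqrt{2k+4})\,\bigl(D(\mu,\nu)+2\delta\bigr),\label{one}\\
D(\mu,U_2\nu)&\le(1+\varepsilon)\,\bigl(D(\mu,\nu)+3\delta\bigr).\label{two}
\end{align}
The algorithm makes $\mathrm{poly}(n,\log\frac{\Delta}{\tau\delta})$ operations. It accesses $D$ and $\mu$ only through values $D(\mu,R_T\mu)^2$, to additive accuracy $\Delta^2(\frac{\tau\delta}{n\Delta})^{O(1)}$.
\end{theorem}

\begin{proof}
We run Algorithm~\ref{alg} twice and use the notation of Theorem~\ref{orth}. In both runs $1/\eta=O(k^2)$, so the cost is given by Lemma~\ref{time}.

\emph{The subspace $V_1$.} Take $r=k$ and $e^{8\eta}=\frac{(k+1)^2}{k(k+2)}$, so that $1-\theta^2=\frac1{k+2}$. Let $V_1$ be any $k$-dimensional subspace of $\R^n$ that contains $\Range T$. Then $T\preceq P_{V_1}$.

Choose principal bases $u_1,\dots,u_k$ of $L$ and $v_1,\dots,v_k$ of $V_1$. These are orthonormal bases with $u_i\cdot v_j=0$ for $i\ne j$ and $c_i=u_i\cdot v_i\in[0,1]$. Let $U_1\in\cO(n)$ send each $u_i$ to $v_i$, and put $C=\sum_ic_iu_iu_i^T$. Then
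\[
P_LU_1P_L=C\succeq C^2=P_LP_{V_1}P_L .
\]
Since $\chi\in\cT(L)$, the monotonicity~\eqref{mono} gives
\[
\langle\chi,\Gamma(U_1)\chi\rangle=\langle\chi,\Gamma(C)\chi\rangle\ge\langle\chi,\Gamma(C^2)\chi\rangle=\langle\chi,\Gamma(P_{V_1})\chi\rangle\ge\langle\chi,\Gamma(T)\chi\rangle .
\]
Thus $D(\nu,U_1\nu)^2\le2|\chi|_T^2\le2b^2=(2k+4)(D(\mu,\nu)+2\delta)^2$. The triangle inequality gives~\eqref{one}.

\emph{The subspace $V_2$.} Put $m=\lceil32/\varepsilon^2\rceil$, so that $2km\le66k/\varepsilon^2$. If $n\le2km$, take $V_2=\R^n$ and $U_2=I$. Otherwise take $r=km$ and $e^{8\eta}=2$. Then $\theta\le\sqrt{2/m}\le\varepsilon/4$. Let $V_0=\Range T$. Choose any mutually orthogonal $k$-dimensional subspaces $Z_1,\dots,Z_m$ of $\R^n\cap V_0^\perp$, and put
\[
V_2=V_0\oplus Z_1\oplus\dots\oplus Z_m .
\]
The quadratic form $|x|^2-|Tx|^2$ is positive semidefinite on $L$. So there are linear maps $Y_j:L\to Z_j$ with $|Y_jx|^2=|x|^2-|Tx|^2$. Each $J_j=T+Y_j$ is an isometry from $L$ into $V_2$, and $P_{V_0}J_j=T$ on $L$. Therefore
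\[
\Gamma(J_j)\chi=\Gamma(T)\chi+\xi_j,\qquad \xi_j\in\cT(V_0\oplus Z_j),\qquad\xi_j\perp\cT(V_0).
\]
For $i\ne j$ we have $P_{V_0\oplus Z_i}P_{V_0\oplus Z_j}=P_{V_0}$, so the $\xi_j$ are mutually orthogonal. Moreover,
\[
|\xi_j|^2=\langle\chi,(I-\Gamma(T)^2)\chi\rangle\le2|\chi|_T^2\le2b^2,\qquad|\psi-\Gamma(P_{V_0})\psi|^2\le|\psi|_T^2\le b^2 .
\]
By Bessel's inequality, $\sum_j\langle\psi,\xi_j\rangle^2\le2b^4$. Hence $|\langle\psi,\xi_j\rangle|\le\sqrt{2/m}\,b^2\le\varepsilon b^2/4$ for some $j$. Extend this $J_j$ to $U_2\in\cO(n)$. By Theorem~\ref{orth},
\[
D(\mu,U_2\nu)^2=D(\mu,\nu)^2+2\langle\psi,\chi\rangle_T-2\langle\psi,\xi_j\rangle\le D(\mu,\nu)^2+2\delta b+\varepsilon b^2 .
\]
Since $b^2\le\frac{16}{15}(D(\mu,\nu)+2\delta)^2$, the right side is at most $(1+2\varepsilon)(D(\mu,\nu)+3\delta)^2$. This gives~\eqref{two}.
\end{proof}

\subsection{MMD-PCA and sliced Wasserstein PCA}
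Scale the data $x_1,\dots,x_N\in\R^n$ to lie in the unit ball, and let $\mu$ be their empirical distribution. Suppose that on the unit ball of $\R^\infty$
\begin{equation}\label{holder}
K(x,x)+K(y,y)-2K(x,y)\le\Lambda^2|x-y|^{2\alpha}
\end{equation}
for a fixed $\alpha\in(0,1]$. For the Gaussian kernel one can take $\alpha=1$ and $\Lambda=1/h$. For the Laplace and energy kernels one can take $\alpha=1/2$.

\begin{corollary}\label{mmd}
Let $D$ be the MMD of an invariant kernel that satisfies~\eqref{holder}, and let $0<\delta\le\Lambda/2$. Count an evaluation of $K$ as one operation.
\begin{enumerate}
\item In $\mathrm{poly}(n,N,\log(\Lambda/\delta))$ operations one can find a $k$-dimensional subspace $V$ with
\[
\inf_{\nu\text{ on }V}D(\mu,\nu)\le(1+\sqrt{2k+4})\,\OPT+\delta .
\]
\item Let $\OPT'$ be the infimum in~\eqref{task} over measures supported in the unit ball, and let $0<\varepsilon\le1$. In $\mathrm{poly}(n,N)\,(k\Lambda/(\varepsilon\delta))^{O(k^2/\varepsilon^2)}$ operations one can find $\nu\in\mathcal{P}_k$ with
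\[
D(\mu,\nu)\le(1+\varepsilon)\OPT'+\delta .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By~\eqref{holder}, moving every point of a probability measure by at most $\beta$ inside the unit ball changes it by at most $\Lambda\beta^\alpha$ in $D$. Hence we may take $\Delta=\Lambda$, and $\mu$ is $(\tau,\delta')$-regular for $\tau=\frac12(\delta'/\Lambda)^{2/\alpha}$. One value of $D(\mu,R_T\mu)^2$ costs $O(N^2)$ kernel evaluations. Part 1 is~\eqref{one} with $\delta'=\delta/(2+2\sqrt{2k+4})$.

For part 2, compute $V_2$ with $\delta'=\delta/12$, and put $\beta=(\delta/(6\Lambda))^{1/\alpha}$. Take a $\beta$-net, in the operator norm, of the isometries $\R^k\to V_2$, and a $\beta$-net of the unit ball of $\R^k$. Coordinate grids give nets of size $(k\Lambda/(\varepsilon\delta))^{O(k^2/\varepsilon^2)}$. For each isometry in the first net, minimize $D(\mu,\cdot)$ to accuracy $\delta/6$ over the probability measures on the image of the second net. This is a convex quadratic program. If $\nu$ is supported in the unit ball, then $U_2\nu$ is within $2\Lambda\beta^\alpha=\delta/3$ of one of these measures. By~\eqref{two}, the best measure found has the required error.
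\end{proof}

Part 1 is polynomial in $k$ and in the logarithm of the inverse bandwidth. It therefore covers the regime of small $h$, in which~\cite{Tak} relates Gaussian MMD-PCA to an NP-hard problem. For that kernel, Example~\ref{gauss} also supplies the measure on $V$. The ball in part 2 can be enlarged by rescaling, which changes only $\Lambda$.

For the sliced Wasserstein distance, $D\le W_2$ allows us to take $\Delta=1$ and $\tau=\delta^2/2$. Each value $D(\mu,R_T\mu)^2$ is the mean of a random variable of bounded variance, which is computed by sorting. So the subspaces of Theorem~\ref{main} can be found, with high probability, in time $\mathrm{poly}(n,N,1/\delta)$.

\subsection{Sufficient dimension reduction with queries}
In Theorem~\ref{main} it is enough that the competitor be regular, so the target function can be arbitrary. Let $X=sG$ and $0<p\le2$ be as in Section~\ref{examples}, and assume that $s$ can be sampled. Let $f:\R^n\to[0,1]$ be a measurable function whose values can be queried.

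\begin{corollary}\label{sdr}
Let $0<\varepsilon,\delta,\tau\le1/2$. Each of the following succeeds with probability at least $0.9$.
\begin{enumerate}
\item Let $\mathcal{C}$ be a class of $(\tau,\delta)$-regular functions of $k$ linear forms on $\R^n$, closed under rotations. In time $\mathrm{poly}(n,1/\tau,1/\delta)$ one can find a subspace $V$ of dimension at most $66k/\varepsilon^2$ such that
\[
\inf_{g\in\mathcal{C},\ g=g\circ P_V}D(f,g)\le(1+\varepsilon)\Bigl(\inf_{g\in\mathcal{C}}D(f,g)+3\delta\Bigr).
\]
\item Let $f$ be $\{0,1\}$-valued, and let $\mathrm{opt}$ be the infimum of the classification error over intersections of $k$ affine halfspaces. In time $\mathrm{poly}(n)\,(k/(\varepsilon\delta))^{O(k^2/\varepsilon^2)}$ one can find an intersection of $k$ affine halfspaces with error at most $(1+\varepsilon)\,\mathrm{opt}+\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $\Delta=1$. If $G,G'$ are independent standard Gaussian vectors in $\R^n$, then
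\[
D(f,R_Tf)^2=\E\bigl|f(sG)-f\bigl(sTG+s\sqrt{I-T^2}\,G'\bigr)\bigr|^p .
\]
Estimate each such value from fresh samples. Hoeffding's inequality and a union bound give the accuracy required in Theorem~\ref{main}, with any fixed failure probability. This proves part 1.

Conditionally on $s$, an affine halfspace disagrees with its image under $R_{(1-\tau)I}$ with probability at most $\arccos(1-\tau)/\pi\le\sqrt\tau$. So intersections of $k$ halfspaces are $(\delta_1^4/k^2,\delta_1)$-regular. Apply part 1 with $\varepsilon/3$ and $\delta_1=\delta/50$, and square the inequality. Since $\mathrm{opt}\le1$, the best error with normals in $V$ is at most $(1+\varepsilon)\,\mathrm{opt}+\delta/2$.

This restricted class has VC dimension $\mathrm{poly}(k/\varepsilon)$. Hence empirical risk minimization on $N=\mathrm{poly}(k/(\varepsilon\delta))$ samples loses at most $\delta/2$. It is carried out by listing the $N^{O(\dim V)}$ halfspace partitions of the projected sample and trying all $k$-tuples.
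\end{proof}

\section{Lower bounds}\label{lower}
The factor in part 1 of Corollary~\ref{mmd} has to grow with $k$. This follows from the hardness of finding sparse vectors in a real subspace~\cite{BGLR}.

\begin{theorem}\label{np}
Suppose that $k$ is part of the input, and that the data and the bandwidth are rational numbers written in binary. Then approximating Gaussian MMD-PCA within any constant factor is NP-hard under randomized reductions.
\end{theorem}

Without condition 3 of Definition~\ref{adm}, no black-box algorithm with polynomially many evaluations has a factor independent of $n$.

\begin{theorem}\label{nonhilbert}
There is $c>0$ with the following property. For all $n$ and $2\le q\le e^{cn}$, there are a distribution $\mu$ on $\R^n$ and a random metric $D$ on a fixed set of distributions that satisfies conditions 1 and 2 of Definition~\ref{adm}. For $k=1$, any algorithm that makes $q$ evaluations of $D$ has approximation ratio at least $c\sqrt{n/\log q}$ with probability at least $1/2$.
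\end{theorem}

\section{Conclusions}
For Hilbertian distances, rotation invariance in all dimensions is enough to make the task~\eqref{task} globally approximable. One algorithm finds an $O(\sqrt k)$-optimal subspace and reduces the search for a $(1+\varepsilon)$-optimal one to $O(k/\varepsilon^2)$ dimensions, in both UDR and SDR. For a general distance, fitting the distribution inside the chosen subspace remains a separate problem.

We do not know whether the order $\sqrt k$ is optimal. As $h\to0$, the squared Gaussian objective with $k=n-1$ counts unsatisfied linear equations over $\R$. For that problem we know of no ratio below the order $k/\log k$ given by the method of Berman and Karpinski~\cite{BK}. Our argument also does not cover kernels that are positive semidefinite only in a fixed dimension, or SDR with an arbitrary design.

\appendix
\section{Proof of Lemma~\ref{time}}\label{apptime}
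Put $\gamma=\delta^2/n$. The matrices $T$ decrease during the algorithm, so by Lemma~\ref{grad} the matrices $M_\delta(T)$ decrease as well. They stay between $\gamma I$ and $(\gamma+\Delta^2/\tau)I$.

\emph{The number of iterations.} An iteration with $t=t_*$ lowers the rank of $T$, because $B$ and $T$ have the same range. There are at most $n$ such iterations. In any other iteration $\widehat\rho(t)\le e^{-3\eta}$. Let $v\in\Range P$ be a corresponding unit eigenvector, and put $u=B^{1/2}v$. By~\eqref{est},
\[
u^TM_\delta(T-tB)u\le e^{-2\eta}\le e^{-\eta}\,u^TM_\delta(T)u .
\]
Since also $M_\delta(T-tB)\preceq M_\delta(T)$, the determinant of $M_\delta$ is multiplied by at most $e^{-\eta}$. This can happen at most $\frac n\eta\log(1+\frac{\Delta^2}{\tau\gamma})$ times.

\emph{Bisection.} Let $\rho(t)$ be defined like $\widehat\rho(t)$, with $M_\delta$ in place of $\widehat M$. Then $e^{-\eta}\rho\le\widehat\rho\le e^\eta\rho$. We have $\widehat\rho(0)=1$. Until it succeeds, the bisection keeps endpoints $t_0<t_1$ with $\widehat\rho(t_0)>e^{-3\eta}$ and $\widehat\rho(t_1)<e^{-6\eta}$. Hence
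\[
\rho(t_0)-\rho(t_1)>e^{-4\eta}-e^{-5\eta}\ge\eta/2 .
\]
On the other hand, $\|t_*B\|\le1$ and $\|B\|\le e^\eta/\gamma$. So Lemma~\ref{grad} gives
\[
\rho(t_0)-\rho(t_1)\le\frac{2e^\eta\Delta^2}{\gamma\tau^2}\cdot\frac{t_1-t_0}{t_*} .
\]
The bisection therefore succeeds within $O(\log\frac{\Delta^2}{\gamma\tau^2\eta})$ steps.

\emph{The estimates $\widehat M$.} For~\eqref{est} it suffices to know $M(T)$ within $\eta\gamma/2$ in the operator norm. By polarization, it suffices to know $u^TM(T)u$ within $\eta\gamma/(2n)$ for the unit vectors $u=e_i$ and $u=(e_i\pm e_j)/\sqrt2$. For $0<s\le1/2$ we have $\|T-suu^T\|\le1-\tau$, and part 4 of Lemma~\ref{grad} gives
\[
\Bigl|\frac{F(T)-F(T-suu^T)}{s}-u^TM(T)u\Bigr|\le\frac{s\Delta^2}{\tau^2}.
\]
Take $s=\eta\gamma\tau^2/(4n\Delta^2)$. By~\eqref{oracle}, two squared distances known within $s\eta\gamma/(4n)$ then give the required accuracy. Each estimate $\widehat M(T)$ uses $O(n^2)$ evaluations. \qed

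\section{Proofs for Section~\ref{lower}}
\begin{proof}[Proof of Theorem~\ref{np}]
Let $A$ be an integer $N\times n$ matrix of rank $n\ge2$. Let $\sigma\ge1$ be the least number of nonzero entries of $Av$ over real $v\ne0$. By~\cite{BGLR}, approximating $\sigma$ within any constant factor is NP-hard under randomized reductions. Delete the zero rows and multiply the others by integers so that they become distinct. This does not change $\sigma$. Take the rows $x_1,\dots,x_N$ as data, and put $k=n-1$.

Let $\beta=n^{-1}\|A\|_F^{-2n}$ and $h=\beta/(4N)$. Both have polynomial bit length. A nonsingular $n\times n$ submatrix of $A$ has determinant at least one in absolute value, so its least singular value is at least $\|A\|_F^{1-n}\ge\sqrt n\,\beta$. Hence, for any unit vector $v$, the rows with $|v\cdot x_i|<\beta$ do not span $\R^n$. It follows that at least $\sigma$ rows satisfy $|v\cdot x_i|\ge\beta$.

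Apply~\eqref{closed} with $L=v^\perp$. The diagonal terms of the sum are $1-e^{-(v\cdot x_i)^2/h^2}$. An off-diagonal term equals
\[
e^{-|x_i-x_j|^2/2h^2}-e^{-(|P_L(x_i-x_j)|^2+(v\cdot x_i)^2+(v\cdot x_j)^2)/2h^2}.
\]
Both exponentials are at most $e^{-|x_i-x_j|^2/4h^2}\le e^{-4N^2}$. So the whole sum is at least $\sigma/2$ for every $v$, and at most $2\sigma$ when $Av$ is sparsest. Thus $\sigma/2\le N^2\OPT^2\le2\sigma$. A constant-factor approximation of $\OPT$ therefore approximates $\sigma$ within a constant factor. The same holds for an approximately optimal subspace, whose value is given by~\eqref{closed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nonhilbert}]
Identify a linear contraction $A:\R^n\to\R^\infty$ with the probability measure that has mass proportional to $2^i$ at $Ae_i$. This measure determines $A$, because the masses have distinct subset sums. Let $\cX$ be the set of these measures, and let $\mu$ correspond to the inclusion $I$. Rotations act by left multiplication.

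Let $a$ be uniform on the unit sphere of $\R^n$, and let $\beta=C_0\sqrt{\log q/n}$ for a large constant $C_0$. If $c$ is small, then $\beta\le1/8$. For a linear map $C$, let $\phi(C)$ be the median of the three numbers
\[
|Ca|-\beta\|C\|,\qquad\|C\|_F/\sqrt n,\qquad|Ca|+\beta\|C\| .
\]
The function $\phi$ is nonnegative and $2$-Lipschitz in the operator norm, and it differs from $|Ca|$ by at most $\beta\|C\|$. Put
\[
\omega(t)=20\min(\beta,\sqrt{\beta t}),\qquad D(A,B)=\phi(A-B)+\omega(\|A-B\|).
\]
Conditions 1 and 2 are immediate. To check the triangle inequality, let $C$, $C'$ and $C+C'$ be differences of contractions, with $t'=\|C'\|\le t=\|C\|$. The properties of $\phi$ give
\[
\phi(C+C')-\phi(C)-\phi(C')\le\min(6\beta,2t').
\]
By concavity, $\omega(t+t')-\omega(t)\le\omega(2t')-\omega(t')\le\omega(t')/2$. Hence
\[
\omega(t)+\omega(t')-\omega(t+t')\ge10\min(\beta,t'),
\]
and $D$ is a metric. Also $\OPT\le D(I,aa^T)\le21\beta$.

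For a fixed $C$, concentration on the sphere gives $\phi(C)=\|C\|_F/\sqrt n$ with probability at least $1-1/(4q)$. Fix the random bits of the algorithm, and run it with the answers $\|C\|_F/\sqrt n+\omega(\|C\|)$, which do not depend on $a$. This run produces a line $\ell$ independent of $a$. With probability at least $3/4$ it coincides with the true run. With probability at least $3/4$, the distance from $a$ to $\ell$ is at least $1/2$. When both events occur, every $B$ with range in $\ell$ satisfies
\[
D(I,B)\ge|a-Ba|-2\beta\ge1/4 .
\]
The ratio is then at least $1/(84\beta)$.
\end{proof}

\end{document}
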